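# A Hybrid Argument for the Convergence of Open-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop reinforcement learning improves an action sequence by combining true rollouts with a backward pass through estimated Jacobians. Eberhard, Vernade, and Muehlebach proved that sufficiently accurate estimates drive the gradient of the true objective to zero. In this work, we give a short proof of their theorem with the same assumptions and constants. Rather than tracking the error of the costates, we replace the estimated Jacobians by the true ones, one at a time. A single inequality shows that each replacement causes a small relative change, and the theorem then follows from the usual analysis of gradient ascent.

**Keywords:** Open-loop control, Inexact gradients, Non-convex optimization

## 1 Introduction

The gradient of a trajectory's return with respect to an action is obtained by propagating reward gradients backward through the Jacobians of the dynamics. In reinforcement learning (RL), the trajectory can be observed, but the Jacobians must be estimated. Eberhard et al. (2025) build their *open-loop RL* algorithms on this observation. Their main theorem gives error tolerances under which the average squared gradient norm decays as $1/N$ over $N$ iterations.

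Most of the original proof is spent comparing the estimated gradient with the true one. After two auxiliary lemmas, it bounds the costate error by a backward induction whose hypothesis contains a product of inverse condition numbers. Three error terms are estimated in the induction step, and three more in passing from costates to gradients.

In this work, we replace these six estimates by one. We connect the estimated gradient to the true gradient by a chain of *hybrids*, in which the first few Jacobians are true and the rest are estimated. Consecutive hybrids are close in relative terms, so it only remains to multiply scalar factors. The complete proof is in Appendix B and uses no lemma from earlier work.

**Related work.** The theorem and the algorithm are due to Eberhard et al. (2025), and theirs is the only earlier proof that we know. Exchanging factors one at a time is a classical device, and gradient methods with relative errors go back to Polyak (1987). Our contribution is the observation that one particular order of exchange matches the theorem's error tolerances exactly. Appendix A discusses these sources further.

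## 2 Background

We use the setting of Eberhard et al. (2025), with states in $\mathcal X\subset\mathbb R^D$ and actions in $\mathcal U\subset\mathbb R^K$. From a fixed state $x_0$, an action sequence $u=u_{0:T-1}$ generates the states $x_{t+1}=f(x_t,u_t)$ and the return
$$
J(u)\doteq\sum_{t=0}^{T-1}r(x_t,u_t)+r_T(x_T).
$$
The dynamics and rewards are differentiable. Jacobians are oriented so that $(\nabla_y f)_{ij}=\partial f_j/\partial y_i$, and their values at $(x_t,u_t)$ are written $\nabla_x f_t\in\mathbb R^{D\times D}$ and $\nabla_u f_t\in\mathbb R^{K\times D}$.

Vector norms are Euclidean. As in the original proof, the extreme singular values of a matrix $M$ are
$$
\underline\sigma(M)\doteq\min_{\|z\|=1}\|Mz\|,\qquad \bar\sigma(M)\doteq\|M\|\doteq\max_{\|z\|=1}\|Mz\|. \tag{1}
$$

**Pontryagin's principle.** The chain rule expresses the gradient through the *costates* $\lambda_t$:
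$$
\lambda_T=\nabla r_T(x_T),\qquad
\lambda_t=\nabla_x r(x_t,u_t)+\nabla_x f_t\,\lambda_{t+1},\qquad
\nabla_{u_t}J=\nabla_u r(x_t,u_t)+\nabla_u f_t\,\lambda_{t+1}. \tag{2}
$$

## 3 Method

Open-loop RL evaluates (2) with estimates $A_t\simeq\nabla_x f_t$ and $B_t\simeq\nabla_u f_t$.

> **Algorithm 1** (Eberhard et al., 2025). Given $u^{(0)}$ and a step size $\eta>0$, repeat for $k=0,1,\dots$:
>
> 1. Execute $u=u^{(k)}$ in the true system and set $\tilde\lambda_T=\nabla r_T(x_T)$.
> 2. For $t=T-1,\dots,0$, obtain $A_t,B_t$ and compute
> $$\tilde\lambda_t=\nabla_x r(x_t,u_t)+A_t\tilde\lambda_{t+1},\qquad g_t=\nabla_u r(x_t,u_t)+B_t\tilde\lambda_{t+1}.$$
> 3. Set $u^{(k+1)}=u^{(k)}+\eta g$, where $g\doteq g_{0:T-1}$.

The algorithm has no projection step. As is implicit in the original analysis, the segment between consecutive iterates is understood to lie in $\mathcal U^T$. This is automatic if $\mathcal U=\mathbb R^K$, or if $\mathcal U$ is convex and the iterates are feasible.

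### 3.1 Convergence of Algorithm 1

We recall the three hypotheses of Eberhard et al. (2025, Sec. 3.1).

**Assumption 1.** *The running reward $r$ is identically zero.*

A running reward can always be moved into $r_T$ by accumulating it in an extra state coordinate.

**Assumption 2.** *For some $\gamma,\zeta>0$ with $\gamma+\zeta+\gamma\zeta<1$, the following bounds hold in every iteration and for every $0\le t<T$.*

*(a) For $s\ge1$ with $t+s<T$,*
$$
\|A_{t+s}-\nabla_x f_{t+s}\|\le\frac{\gamma}{3^s}\,\frac{\underline\sigma(\nabla_u f_t)}{\bar\sigma(\nabla_u f_t)}\left\{\prod_{i=1}^{s-1}\frac{\underline\sigma(\nabla_x f_{t+i})}{\bar\sigma(\nabla_x f_{t+i})}\right\}\underline\sigma(\nabla_x f_{t+s}).
$$

*(b) $\|B_t-\nabla_u f_t\|\le\zeta\,\underline\sigma(\nabla_u f_t)$.*

The original statement also includes $t+s=T$, which we omit because the algorithm has no $A_T$. A ratio $0/0$ may be given any value.

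**Assumption 3.** *For some $L>0$, we have $\|\nabla_{u_t}J(u)-\nabla_{u_t}J(u')\|\le L\|u_t-u'_t\|$ for all $u,u'\in\mathcal U^T$ and $0\le t<T$.*

This condition controls the second-order error of an ascent step. We can now state the result.

**Theorem 4** (Eberhard et al., 2025). *Under Assumptions 1–3, set*
$$
\mu\doteq1-\gamma-\zeta-\gamma\zeta,\qquad \nu\doteq1+\gamma+\zeta+\gamma\zeta,\qquad \alpha\doteq\mu-\tfrac12\eta L\nu^2,
$$
*and $J^\star\doteq\sup_{u\in\mathcal U^T}J(u)$. If $\alpha>0$, then for every $N\ge1$ and $0\le t<T$,*
$$
\frac1N\sum_{k=0}^{N-1}\|\nabla_{u_t}J(u^{(k)})\|^2\le\frac{J^\star-J(u^{(0)})}{\alpha\eta N}.
$$

**Proof.** See Appendix B. The construction behind the proof is described next. ∎

### 3.2 Hybrid gradients

Under Assumption 1, the true and estimated gradients are matrix products applied to the same vector:
$$
\nabla_{u_t}J=\nabla_u f_t\,\nabla_x f_{t+1}\cdots\nabla_x f_{T-1}\,\lambda_T,\qquad
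g_t=B_tA_{t+1}\cdots A_{T-1}\,\lambda_T. \tag{3}
$$
We turn the second product into the first by correcting its factors *from left to right*. At each exchange, all factors on the left are true Jacobians, and these are exactly the matrices whose condition numbers appear in Assumption 2. The factors on the right act on $\lambda_T$ to give a single vector, about which we need no information. Thus no costate error or product of two Jacobian errors has to be estimated, and $B_t$ needs no separate treatment.

## 4 Discussion

The proof shows which parts of the hypotheses matter. The weights $3^{-s}$ enter only through their sum. They can be replaced by any nonnegative weights with sum at most $1/2$, such as the constant $1/(2T)$, without changing the conclusion. In the original induction, the factor $3$ pays for the three error terms at each step.

Assumption 3, read literally, makes $\nabla_{u_t}J$ independent of all other actions. We use only its consequence that the full gradient $\nabla J$ is $L$-Lipschitz, and we obtain the stated bound for $\nabla J$ itself.

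**Limitations of the theorem.** If $K<D$, then definition (1) gives $\underline\sigma(\nabla_u f_t)=0$, so Assumption 2 requires $B_t$ to be exact. The original proof has the same restriction. It cannot be removed by taking $\underline\sigma$ to be the least of the $\min(K,D)$ singular values, because the statement then becomes false. Appendix C gives an example, and also shows that the condition on segments between iterates cannot be dropped.

## Appendix A. Related work

The closest work is the original proof (Eberhard et al., 2025, App. E). We keep its division into a gradient comparison and an ascent argument, and our simplification concerns the first part. The second part is standard (Bottou et al., 2018). The original writes the smoothness inequality for a single action although all actions are updated, which is harmless because its gradient bounds make the omitted contributions nonnegative. We work with the full action sequence instead.

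The name *hybrid argument* is borrowed from cryptography. In numerical analysis, transporting local errors by the exact evolution is known as Lady Windermere's fan (Hairer et al., 1993). The accumulation of relative errors $c_s$ into $\prod_s(1+c_s)-1$ is familiar from perturbation bounds for matrix products (Higham, 2002, Ch. 3). Those bounds measure the error against the product of the norms of the factors, which can be arbitrarily larger than the gradient. Bernstein et al. (2020, Thm. 1) give relative bounds of this form for neural networks, with a condition-number prefactor that is exponential in the depth. Neither statement gives Theorem 5 below, which has no such loss.

Relative gradient errors were studied by Polyak (1987, Sec. 4.2.3); see Khanh et al. (2023) for non-convex results. Abbeel et al. (2006) combine real trials with an inaccurate model and obtain approximate optimality guarantees. More recently, Kong et al. (2026) have analyzed additive perturbations of both the forward and the backward pass.

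## Appendix B. Proof of Theorem 4

We first bound the relative error of the estimated gradient (Theorem 5), and then sum the improvements of $J$.

Fix an iteration and a time $t$, let $n\doteq T-t$, and introduce the shorthand
$$
(M_0,\tilde M_0,c_0)\doteq(\nabla_u f_t,\,B_t,\,\zeta),\qquad
(M_s,\tilde M_s,c_s)\doteq(\nabla_x f_{t+s},\,A_{t+s},\,\gamma3^{-s})\quad(1\le s<n).
$$
After clearing denominators, both parts of Assumption 2 read
$$
\|M_0\|\cdots\|M_{s-1}\|\,\|\tilde M_s-M_s\|\le c_s\,\underline\sigma(M_0)\cdots\underline\sigma(M_s)\qquad(0\le s<n). \tag{4}
$$
Empty products equal one or the identity. If a denominator vanishes, then both sides of (4) are zero.

**Theorem 5.** *Under Assumptions 1 and 2, $\;\|g_t-\nabla_{u_t}J\|\le(\nu-1)\|\nabla_{u_t}J\|$.*

**Proof.** Define the hybrids
$$
h_s\doteq M_0\cdots M_{s-1}\,\tilde M_s\cdots\tilde M_{n-1}\,\lambda_T\qquad(0\le s\le n),
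$$
so that $h_0=g_t$ and $h_n=\nabla_{u_t}J$ by (3). For $s<n$, put $z\doteq\tilde M_{s+1}\cdots\tilde M_{n-1}\lambda_T$. By (4) and then (1),
$$
\begin{aligned}
\|h_s-h_{s+1}\|&=\|M_0\cdots M_{s-1}(\tilde M_s-M_s)z\|\\
&\le c_s\,\underline\sigma(M_0)\cdots\underline\sigma(M_s)\|z\|
\le c_s\|M_0\cdots M_sz\|=c_s\|h_{s+1}\|.
\end{aligned}
$$
Let $d_s\doteq\|h_s-h_n\|+\|h_n\|$, which is at least $\|h_s\|$. The triangle inequality gives $d_s\le d_{s+1}+c_s\|h_{s+1}\|\le(1+c_s)d_{s+1}$. Hence
$$
d_0\le d_n\prod_{s=0}^{n-1}(1+c_s)\le(1+\zeta)e^{\gamma/2}d_n\le(1+\zeta)(1+\gamma)d_n=\nu d_n,
$$
where we used $\sum_{s\ge1}3^{-s}=1/2$ and $\gamma/2\le\ln(1+\gamma)$ for $0\le\gamma\le1$. Subtracting $d_n=\|\nabla_{u_t}J\|$ from both sides proves the claim. ∎

**Proof of Theorem 4.** Squaring Assumption 3 and summing over $t$ shows that $\nabla J$ is $L$-Lipschitz. In the same way, Theorem 5 gives $\|g-p\|\le(\nu-1)\|p\|$ at iteration $k$, where $p\doteq\nabla J(u^{(k)})$. Therefore $\|g\|\le\nu\|p\|$ and, by Cauchy–Schwarz, $p^\top g\ge(2-\nu)\|p\|^2=\mu\|p\|^2$. It follows that
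$$
J(u^{(k+1)})-J(u^{(k)})
=\eta\int_0^1\nabla J(u^{(k)}+\tau\eta g)^\top g\,\mathrm d\tau
\ge\eta\,p^\top g-\tfrac12L\eta^2\|g\|^2
\ge\alpha\eta\|p\|^2.
$$
Summing over $k$ yields
$$
\alpha\eta\sum_{k=0}^{N-1}\|\nabla J(u^{(k)})\|^2\le J(u^{(N)})-J(u^{(0)})\le J^\star-J(u^{(0)}).
$$
Dividing by $\alpha\eta N$ and using $\|\nabla_{u_t}J\|\le\|\nabla J\|$ completes the proof. ∎

## Appendix C. Necessity of the conventions

The following examples are not part of the proof. They show that the two conventions taken from the original analysis are needed for Theorem 4 to hold. Both have $T=1$ and $r=0$, so Assumption 2(a) is empty.

**Singular values.** Let $\mathcal U=\mathbb R$, $\mathcal X=\mathbb R^2$, $f(x,u)=(u,0)$, and $r_T(a,b)=b-a^2/2$. Then $J(u)=-u^2/2$, $L=1$, and $\nabla_u f=(1\;\;0)$. If the minimum singular value of this row were taken to be $1$, then $B_0=(1\;\;\zeta)$ would satisfy Assumption 2(b). This estimate gives $g=\zeta-u$. Starting at the maximizer $u^{(0)}=0$, we get $u^{(1)}=\eta\zeta$, and the bound for $N=2$ would read $\eta^2\zeta^2/2\le0$.

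**Segments between iterates.** Let $\mathcal X=\mathcal U=\bigcup_{j\in\mathbb Z}(j-\tfrac14,j+\tfrac14)$, $f(x,u)=u$, and $r_T(x)=x-j$ on the $j$th interval, and use exact Jacobians. Since $\nabla J\equiv1$, Assumption 3 holds for every $L>0$. Take $\eta=1$ and $L$ so small that $\alpha>0$. From $u^{(0)}=0$, the iterates $u^{(k)}=k$ are all feasible, but the bound would read $1\le1/(4\alpha N)$, which fails for large $N$.
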